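# The Optimal Regret Constant for Bandits with Anytime Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with anytime knapsacks (BwAK), the average realized cost must stay within a budget after every round. For one resource, Elumar, Tekin and Yağan proved a regret bound of order $K\log T/(\delta_{\min}^3\Delta_{\min})$, where $\delta_{\min}$ is a cost gap and $\Delta_{\min}$ is a reward gap. They left open both lower bounds for binding budgets and the case of several resources. We determine the optimal coefficient of $\log T$ for any number of resources, under weaker assumptions. It equals $\Psi+\Gamma$, where $\Psi$ is an information term of Lai–Robbins type and $\Gamma$ is the value of the cheapest safe budget reserve. With one resource, $\Gamma$ is the shadow price divided by a Cramér–Lundberg ruin exponent. One horizon-free algorithm attains $\Psi+\Gamma$, and no uniformly efficient horizon-free policy improves on it outside a set of horizons of density zero. If the horizon is announced, the optimal coefficient drops to $\Psi$.

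## 1 Introduction

Bandits with knapsacks (BwK) model learning problems in which actions consume resources [2]. In the anytime version of Elumar, Tekin and Yağan [7], budget arrives at a constant rate and cannot be borrowed. A learner whose savings run low has to skip rounds. It should therefore hold a reserve, although any reserve left at the end could have been turned into reward. This paper computes how much must be spent on exploration and how much must be held in reserve.

### 1.1 Limitations of the State-of-the-Art

For one resource with budget rate $c$, the main theorem of [7] gives the SUAK algorithm the guarantee

$$R_T=O\Big(\frac{K\log T}{\delta_{\min}^3\Delta_{\min}}+\frac{\nu^*K\log T}{c\,\delta_{\min}^3}+\frac{K\log T}{c\,\delta_{\min}^2}\Big)+O(1).\tag{1}$$

Here $\delta_{\min}>0$ is the smallest distance between $c$ and the mean cost of an arm. The quantity $\Delta_{\min}$ is the smallest positive gap of a vertex of the linear relaxation, and $\nu^*\le1$ is a dual variable. The bound blows up when any arm, even a useless one, has mean cost near $c$. The accompanying lower bound concerns only instances whose budget never binds, so it does not show whether the anytime constraint has a price.

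### 1.2 Contributions

1. **Upper bound.** We give a horizon-free algorithm with $R_T\le(\Psi+\Gamma+o(1))\log T$ for any number of resources, assuming only a unique dual solution (Theorem 4.7). In the setting of [7], the coefficient is at most
$$\sum_{i:g_i>0}\frac{2}{c^2g_i}+\frac1{8c\,\delta_*}.$$
Here $g_i\ge\Delta_{\min}$ is a reduced cost and $\delta_*$ is the cost gap of the cheapest optimal arm.
2. **Matching lower bound.** The coefficient $\Psi+\Gamma$ is optimal on every instance covered by [7]. With several resources, it is optimal in particular whenever the primal and dual solutions are unique (Theorem 4.9). The term $\Gamma$ is unavoidable even when all distributions are known.
3. **The price of an unknown horizon.** Knowing $T$ removes $\Gamma$ and leaves $\Psi$ unchanged.

Section 2 gives the model and related work. Section 3 presents the algorithm, Section 4 the analysis, and Section 5 two examples. Auxiliary proofs are in the Appendix.

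## 2 Problem Statement

There are $K$ arms, $d$ resources and a known budget rate $c\in(0,1)^d$ with smallest entry $c_{\min}$. A pull of arm $i\in[K]$ returns a fresh reward–cost pair $(r,y)$ from an unknown law $P_i$ on the cube $[0,1]\times[0,1]^d$. Its mean is $(\mu_i,\rho_i)$, and its coordinates may be dependent. The null arm $\bot$ returns $(0,0)$, and $\mathcal A=[K]\cup\{\bot\}$.

Let $X=y-c$ be the excess cost, with mean $x_i=\rho_i-c$ and cumulant generating function
$$\Lambda_i(w)=\log\mathbb E_i\,e^{w\cdot X}.$$
In round $t$ the policy pulls $i(t)$ and incurs excess cost $X_t$. It is *feasible* if the slack $L_t=-\sum_{s\le t}X_s$ is coordinatewise nonnegative for all $t$, almost surely. It is *horizon-free* if it does not depend on $T$.

We write $N_i(T)$ for the number of pulls of $i$ in the first $T$ rounds. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $w^\pm$ are the positive and negative parts of $w$.

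**Linear relaxation.** By linear programming duality,
$$r^*:=\max\Big\{\sum_i\pi_i\mu_i:\sum_i\pi_i\rho_i\le c\Big\}=\min_{\lambda\ge0}D(\lambda),\qquad D(\lambda)=\max_{i\in\mathcal A}(\mu_i-\lambda\cdot x_i),$$
where $\pi$ ranges over distributions on $\mathcal A$. Since $D(\lambda)\ge\lambda\cdot c$ and $D(0)\le1$, every minimizer has $\lambda\cdot c\le r^*\le1$. As in [7], the regret is
$$R_T=Tr^*-\mathbb E\sum_{t\le T}\mu_{i(t)}.$$

### 2.1 Related Works

**Bandits with knapsacks.** Logarithmic bounds under a total budget appear in [8, 13, 15]. The reduced costs used here are the Lagrangian gaps of Sankararaman and Slivkins [15]. Cayci, Eryilmaz and Srikant [5] give an information lower bound for random costs when only the budget limits play.

**Non-monotonic resources.** The model of Kumar and Kleinberg [11] contains BwAK with several resources. Given the horizon and several separation assumptions, they obtain constant regret for known distributions and logarithmic regret for unknown ones. Releasing the reserve as the horizon approaches is their idea.

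**Exact constants.** Burnetas, Kanavetas and Katehakis [4] study one anytime constraint with known, deterministic costs. Their optimal constant has the form of $\Psi$. No reserve term arises in that model.

**Reserves and queues.** Gupta [9] showed that anytime regret of order $\log t$ can be both necessary and sufficient in multiway matching with known arrival rates. This is the closest precedent for the order of our reserve term. Steering a queue toward a target with an exponential potential appears in Neely [14]. Scaling coordinates to optimize a depletion exponent is the idea behind the Scaled MaxWeight policies of Banerjee, Kanoria and Qian [3].

**Statistical tools.** Our exploration statistic uses the dual form of the minimal divergence due to Honda and Takemura [10]. Its deviation bound uses the mixture argument of Cover [6] and of Agrawal, Juneja and Koolen [1].

| Work | Costs | Resources | Uses $T$ | Coefficient of $\log T$ |
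|---|---|---|---|---|
| [4] | known, deterministic | 1 | no | optimal |
| [11] | unknown, random | $d$ | yes | upper bound, inverse-square gaps |
| [7] | unknown, random | 1 | no | upper bound (1) |
| This paper | unknown, random | $d$ | no | $\Psi+\Gamma$, optimal |

## 3 An Algorithm for BwAK

### 3.1 Why a Reserve Is Needed

This subsection is motivation only. Suppose $d=1$ and the learner rebuilds its slack with a cheap optimal arm $i$. Let $\theta>0$ solve $\Lambda_i(\theta)=0$. From a reserve $u$, ruin has probability about $e^{-\theta u}$, and each ruin forces a suboptimal action. Keeping the number of ruins small requires $u\approx(\log t)/\theta$. A horizon-free learner is still holding this reserve when play stops.

With several resources, an arm that replenishes one may drain another. Every weighted sum $w\cdot L_t$ then has its own risk of ruin, and the reserves must be chosen jointly.

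### 3.2 The LRAK Algorithm

*Lundberg Reserves for Anytime Knapsacks* (LRAK) works in blocks. Let $k_0=\lceil1/c_{\min}\rceil$. Block $n$ has $k_0+n$ rounds and ends at round $t_n\sim n^2/2$. Let $n_T$ be the block containing $T$. Put
$$\ell_n=\log(n+2),\qquad\eta_n=\ell_n^{-1/8},\qquad f_n=2\ell_n+\eta_n^{-7},$$
so that $f_{n_T}\sim\log T$.

Each block contains at most one *probe*, and only probes are used for estimation. The $k$th probe of arm $i$ returns $Z_{ik}=(r_{ik},y_{ik})$. Let $m_i$ be the current number of probes of $i$, and let $\hat\mu_i,\hat\rho_i,\hat\Lambda_i$ be computed from their empirical law. For $\bot$ the exact values are used. Ties are broken by a fixed measurable rule.

**At the start of block $n$**, with $\eta=\eta_n$, do the following.

1. *Estimate prices.* The set of *trusted* arms is $\mathcal H_n=\{\bot\}\cup\{i:m_i\ge\sqrt n\}$. Choose
$$\hat\lambda\in\arg\min_{\lambda\ge0}\max_{i\in\mathcal H_n}\{\hat\mu_i-\lambda\cdot(\hat\rho_i-c)\},\qquad\hat\nu=\max_{i\in\mathcal H_n}(\hat\mu_i-\hat\lambda\cdot\hat\rho_i).$$
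Set $A_n=\{i\in\mathcal H_n:\hat\nu+\hat\lambda\cdot\hat\rho_i-\hat\mu_i\le\eta\}$ and $J_n=\{j:\hat\lambda_j>\eta\}$.

2. *Schedule a probe.* Arm $i\in[K]$ is *active* if
$$\sup_{0\le a\le1/(1-\hat\nu+\eta)}\ \sum_{k\le m_i}\log\big(1+a(\hat\nu-\eta+\hat\lambda\cdot y_{ik}-r_{ik})\big)\le f_n+(d+1)\log(m_i+1).\tag{2}$$
Schedule the active arm with the fewest probes, if there is one.

3. *Choose reserves.* Define the compact convex sets
$$S_n(b)=\{w\in\mathbb R^d:b\cdot w^+\le1,\ \ w_j\ge-\eta^2\mathbf 1\{j\in J_n\}\text{ for all }j\}.$$
A grid point $b\in(\eta\mathbb Z\cap[\eta,1/\eta])^d$ *passes* if
$$\min_{i\in A_n}\hat\Lambda_i(w)\le-4\eta\|w\|\quad\text{for all }w\in S_n(b)\text{ with }\|w\|\ge\eta^2.$$
Let $b_n$ minimize $\hat\lambda\cdot b$ over passing points. If none passes, let $b_n=b_0:=(1,\dots,1)$.

**In round $t$, the $k$th of block $n$**, set
$$b(t)=b_{n-1}+\frac{k}{k_0+n}(b_n-b_{n-1}),\qquad h(t)=f_n.$$
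The target slack is $h(t)b(t)$. Define the potential
$$\Phi_t(L)=\max_{w\in S_n(b(t))}\Big\{w\cdot\big(h(t)b(t)-L\big)-\frac{\|w\|_2^2}{2\eta^4}\Big\},\tag{3}$$
and let $w_t$ be the maximizer at $L=L_{t-1}$. Take the first action that applies.

- *Forced skip:* if $L_{t-1,j}+c_j<1$ for some $j$, pull $\bot$.
- *Probe:* if the scheduled probe is pending, make it.
- *Control:* pull an arm in $\arg\min_{i\in A_n}\hat\Lambda_i(w_t)$.

The first rule guarantees feasibility. It cannot apply $k_0$ times in a row, so the scheduled probe is made within the first $k_0$ rounds of its block.

If $T$ is known, the variant LRAK$(T)$ changes only the height, to
$$h(t)=\eta_n^{-7}+\min\{2\ell_n,\ (T-t)/\ell_{n_T}\}.$$

## 4 Analysis of LRAK

### 4.1 Gap-Dependent Regret Bound

**Assumption 1.** The function $D$ has a unique minimizer $\lambda^*$ on $\mathbb R_+^d$.

For $d=1$, this follows from the assumption $\delta_{\min}:=\min_{i\in[K]}|\rho_i-c|>0$ of [7], because $D$ then has no flat piece. Define
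$$\nu^*=r^*-\lambda^*\cdot c,\qquad g_i=\nu^*+\lambda^*\cdot\rho_i-\mu_i\ge0.$$
The set of *optimal arms* is $\mathcal A^*=\{i\in\mathcal A:g_i=0\}$. Let $J=\{j:\lambda_j^*>0\}$, and let $\mathbb R_+^J$ be the set of nonnegative vectors that vanish outside $J$.

**Definition 4.1 (Information constant).** With $\inf\emptyset=\infty$ and $Q$ ranging over laws on the cube,
$$\mathcal K_i=\inf\{\mathrm{KL}(P_i\|Q):\mathbb E_Q[r-\lambda^*\cdot y]>\nu^*\},\qquad\Psi=\sum_{i\in[K]:\,g_i>0}\frac{g_i}{\mathcal K_i}.$$

**Definition 4.2 (Reserve constant).** Let
$$H(w)=\min_{i\in\mathcal A^*}\Lambda_i(w),\qquad\mathcal W=\{w\in\mathbb R_+^J\setminus\{0\}:H(w)\ge0\},$$
$$\Gamma=\inf\{\lambda^*\cdot b:\ b\in\mathbb R_+^J,\ w\cdot b\ge1\text{ for all }w\in\mathcal W\}.$$
Thus $w\in\mathcal W$ when no optimal arm decreases $e^{-w\cdot L_t}$ in expectation.

**Lemma 4.1 (Regret decomposition and drift).** Let $M_T=\sum_{t\le T}(X_t-x_{i(t)})$. For every feasible policy and every minimizer $\lambda$ of $D$, the variable
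$$\mathcal R_T(\lambda)=Tr^*-\sum_{t\le T}\mu_{i(t)}-\lambda\cdot M_T$$
is nonnegative and has mean $R_T$. Under Assumption 1,
$$R_T=\sum_{i\in\mathcal A}g_i\,\mathbb EN_i(T)+\lambda^*\cdot\mathbb EL_T,\tag{4}$$
and there is $\kappa>0$ such that every $w$ with $w_j\ge0$ for $j\notin J$ satisfies
$$\min_{i\in\mathcal A^*}w\cdot x_i\le-\kappa\|w\|,\qquad H(w)\le-\kappa\|w\|+\|w\|^2/8.\tag{5}$$

The decomposition (4) is standard [4, 7, 13]. See Appendix A.1.

Generate all probe outcomes $Z_{ik}$ in advance, independently of the outcomes of control pulls, and let $\mathcal Z$ be their $\sigma$-field. Every scheduled probe is made, so the outputs of steps 1–3 are $\mathcal Z$-measurable.

**Definition 4.3 (Good event).** The event $\mathcal G_n$ requires the following for every $i\in[K]$.

- (G1) For every $m\ge0$ and every affine $\varphi$ that is nonnegative on the cube with $\mathbb E_i\varphi\le1$,
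$$\sum_{k\le m}\log\varphi(Z_{ik})\le f_n+(d+1)\log(m+1).$$
- (G2) For every $m\ge\sqrt n$, the first $m$ probes estimate each coordinate of $(\mu_i,\rho_i)$ within $n^{-1/8}$. They also estimate $\Lambda_i$ within $\eta_n^3$ uniformly on $\{\|w\|\le2/\eta_n\}$.

Let $\tau$ be the least $n\ge n_0$ such that $\mathcal G_m$ holds for all $m\ge n/2$. The constant $n_0$ is deterministic and depends on the instance but not on $T$. It is taken large enough for the finitely many large-$n$ inequalities used in the Appendix. Put $\bar\tau=\lceil\tau\ell_\tau\rceil$ and $\sigma=t_{\bar\tau}$. These times are $\mathcal Z$-measurable.

The next five lemmas hold under Assumption 1 for both variants of LRAK. They are proved in Appendices A.2–A.6.

**Lemma 4.2 (Last confidence failure).** $\mathbb E\sigma<\infty$.

**Lemma 4.3 (Identification).** In every block $n\ge\tau$,
$$\|\hat\lambda-\lambda^*\|+|\hat\nu-\nu^*|\le\eta_n^2,\qquad A_n=\mathcal A^*,\qquad J_n=J.$$

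**Lemma 4.4 (Probe complexity).** If $i\in[K]$ and $g_i>0$, the expected number of probes of $i$ in the first $n$ blocks is at most $(1/\mathcal K_i+o(1))f_n$.

**Lemma 4.5 (Safe and cheap reserves).** For $n\ge\tau$, we have $H(w)\le-3\eta_n\|w\|$ on $S_n(b_n)$. For each $\epsilon>0$, there is a deterministic $n_\epsilon$ such that $\lambda^*\cdot b_n\le\Gamma+\epsilon$ whenever $n\ge\max\{\tau,n_\epsilon\}$.

**Lemma 4.6 (Slack tracking).** If $t>\sigma$ lies in block $n$, then
$$\Pr\big(\min_jL_{t,j}<1\mid\mathcal Z\big)\le e^{\eta_n^{-6}-h(t)},\qquad\mathbb E[L_{t,j}\mid\mathcal Z]\le h(t)b_j(t)+2\eta_n^{-4}\quad(j\in J).$$

**Theorem 4.7 (Regret of LRAK).** Under Assumption 1, the horizon-free algorithm LRAK satisfies
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\Psi+\Gamma.$$
For LRAK$(T)$, the same bound holds with $\Psi$ in place of $\Psi+\Gamma$.

*Proof.* We bound the terms of (4).

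By Lemma 4.3, control pulls after round $\sigma$ use optimal arms. Control pulls therefore contribute $O(\mathbb E\sigma)=O(1)$. By Lemma 4.4, probes contribute at most $(\Psi+o(1))\log T$.

A forced skip in round $t+1$ requires $\min_jL_{t,j}<1$. By Lemma 4.6, the expected number of forced skips of LRAK is at most
$$1+\mathbb E\sigma+\sum_{n\ge1}\frac{k_0+n}{(n+2)^2}\exp\big(\ell_n^{6/8}-\ell_n^{7/8}\big)<\infty.$$
For LRAK$(T)$, the height differs from $f_n$ only when $T-t<2\ell_{n_T}^2$. In those rounds $\ell_n\sim\ell_{n_T}$ and $h(t)\ge\ell_n^{7/8}$, so together they add $o(1)$ to this bound.

It remains to bound the value of the final slack. On $\{T\le\sigma\}$ we have $\lambda^*\cdot L_T\le T\lambda^*\cdot c\le\sigma$. On $\{T>\sigma\}$, Lemma 4.5 applies to both $b_{n_T-1}$ and $b_{n_T}$, and hence $\lambda^*\cdot b(T)\le\Gamma+\epsilon$ once $n_T>n_\epsilon$. Lemma 4.6 then gives
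$$\lambda^*\cdot\mathbb EL_T\le\mathbb E\sigma+(\Gamma+\epsilon)h(T)+2\|\lambda^*\|\sqrt{\ell_{n_T}}.$$
For LRAK, $h(T)\sim\log T$. For LRAK$(T)$, $h(T)=o(\log T)$. Letting $\epsilon\downarrow0$ proves both claims. ∎

**Corollary 4.8 (Simplified bound).** Under Assumption 1,
$$\Psi\le\sum_{i\in[K]:\,g_i>0}\frac{(1+\|\lambda^*\|)^2}{2g_i},\qquad\Gamma\le\frac{\|\lambda^*\|}{8\kappa}.$$
If $d=1$, let $\theta^*=\sup\{\theta>0:H(\theta)<0\}\in(0,\infty]$ and $\delta_*=\max_{i\in\mathcal A^*}(c-\rho_i)>0$. Then
$$\Gamma=\frac{\lambda^*}{\theta^*},\qquad\Psi+\Gamma\le\sum_{i\in[K]:\,g_i>0}\frac2{c^2g_i}+\frac1{8c\,\delta_*}.$$

*Proof.* The variable $r-\lambda^*\cdot y$ lies in an interval of length $1+\|\lambda^*\|$, so Pinsker's inequality bounds $\Psi$. By (5), every $w\in\mathcal W$ has $\|w\|\ge8\kappa$. Taking $b_j=1/(8\kappa)$ on $J$ bounds $\Gamma$.

For $d=1$ and $\lambda^*>0$, convexity of each $\Lambda_i$ gives $\mathcal W=[\theta^*,\infty)$. If $\lambda^*=0$, then $\Gamma=0$. Finally, Hoeffding's lemma gives $\theta^*\ge8\delta_*$, and $\lambda^*\le1/c$. ∎

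**Remark 1 (Comparison with SUAK).** In the setting of [7], every positive $g_i$ is at least $\Delta_{\min}$. Indeed, pairing $i$ with an optimal arm on the other side of $c$ gives a vertex with gap in $(0,g_i]$. By (5), such a partner exists unless $\lambda^*=0$ and $\rho_i<c$, and in that case $i$ alone is a vertex with gap $g_i$. For fixed $c$, the coefficient $K/(\delta_{\min}^3\Delta_{\min})$ in (1) thus improves to $O(K/\Delta_{\min}+1/\delta_*)$.

### 4.2 Instance-Dependent Lower Bound

An optimal arm whose cost is always exactly $c$ needs no reserve. The lower bound has to exclude cases of this kind.

**Assumption 2.** For nonzero $w\in\mathbb R_+^J$, let $\mathcal Q(w)$ be the set of optimal arms under which $w\cdot X=0$ almost surely. For every such $w$, no mixture of arms in $\mathcal Q(w)$ has mean cost exactly $c_j$ in all resources $j\in J$.

Given Assumption 1, each of the following conditions implies Assumption 2:

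1. $d=1$ and $\delta_{\min}>0$.
2. Every non-null optimal arm has a nonsingular cost covariance matrix.
3. The primal solution $\pi^*$ is unique.

In the first two cases, $\mathcal Q(w)$ is empty. In the third, strict complementarity shows that $\pi^*$ has support $\mathcal A^*$ and leaves every resource outside $J$ slack. If a mixture $q$ violated Assumption 2, then $(1-s)\pi^*+sq$ would be optimal for small $s>0$. This forces $q=\pi^*$ and $\mathcal Q(w)=\mathcal A^*$, contradicting (5).

A feasible policy is *efficient at an instance* if $R_T=o(T^a)$ there for all $a>0$. It is *uniformly efficient* if it is efficient at every instance satisfying Assumption 1.

**Theorem 4.9 (Matching lower bound).** Fix an instance satisfying Assumption 1.

(a) Every uniformly efficient policy, whether or not it knows $T$, satisfies
$$\liminf_{T\to\infty}\frac{\sum_ig_i\,\mathbb EN_i(T)}{\log T}\ge\Psi.$$

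(b) Suppose Assumption 2 also holds. Consider any horizon-free policy that is efficient at this instance. For each $\epsilon>0$,
$$\lambda^*\cdot\mathbb EL_T\ge(\Gamma-\epsilon)\log T$$
for all $T$ outside a set of natural density zero.

Consequently, under both assumptions, the minimum of $\limsup_TR_T/\log T$ over uniformly efficient horizon-free policies is exactly $\Psi+\Gamma$. If the horizon is known, the minimum is $\Psi$.

Parts (a) and (b) are proved in Appendix A.7. The consequence follows from (4) and Theorem 4.7.

**Proposition 4.10 (Necessity of Assumption 1).** Suppose every non-null arm has a nonsingular cost covariance matrix. If Assumption 1 fails, every feasible policy has $R_T=\Omega(\sqrt T)$.

This extends the zero-drift example of [11]. See Appendix A.8.

**Remark 2 (Scope).** Part (b) applies even to policies that know the distributions. For an instance with $d=1$ and $\delta_{\min}>0$, the proof of (a) uses only alternatives with $\delta_{\min}>0$. The theorem therefore also covers the policy class of [7], including SUAK.

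## 5 Examples

**The inverse cost gap is necessary.** Take $c=1/2$ and $0<\delta<1/2$. Arm 1 has reward $3/4$ and Bernoulli$(1/2-\delta)$ cost. Arm 2 has reward and cost $1$. Both arms are optimal, so $\Psi=0$, while
$$\lambda^*=\frac1{2+4\delta},\qquad\theta^*=2\log\frac{1+2\delta}{1-2\delta},\qquad\Gamma\sim\frac1{16\delta}\quad(\delta\to0).$$
The coefficient in (1) is at least of order $\delta^{-3}$ here. If arm 1 instead has deterministic cost $1/2-\delta$, the relaxation is unchanged but $\Gamma=0$.

**Resources cannot be treated separately.** Take $c=(1/2,1/2)$ and let $B$ be a fair Bernoulli variable. Three arms have costs $(1/4,B)$, $(B,1/4)$, $(1,1)$ and rewards $11/16$, $11/16$, $1$. All three are optimal, and $\lambda^*=(1/4,1/4)$. Either resource alone can be replenished without risk.

With $F(u)=4\log\cosh(u/2)$, the set $\mathcal W$ consists of the nonzero $w\ge0$ with $w_1\le F(w_2)$ and $w_2\le F(w_1)$. Let $s\approx2.44$ be the positive fixed point of $F$. Since $F(u)<u$ on $(0,s)$, we have $(s,s)\in\mathcal W\subseteq[s,\infty)^2$. Hence $\Gamma=1/(4s)>0$.

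## 6 Concluding Remarks

The optimal horizon-free regret of BwAK is the sum of an exploration cost and a reserve cost. This settles the binding-budget lower bound and the multi-resource extension raised in [7].

The guarantees are asymptotic for each fixed instance. The $o(\log T)$ term of LRAK can be large, so the explicit bound of [7] may be smaller at moderate horizons. The grid search in step 3 is also exponential in $d$. An efficient algorithm with the same constant and a small remainder is left open.

## References

1. S. Agrawal, S. Juneja, W. M. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.
2. A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. J. ACM, 2018.
3. S. Banerjee, Y. Kanoria, P. Qian. Large deviations optimal scheduling of closed queueing networks. arXiv:1803.04959.
4. A. N. Burnetas, O. Kanavetas, M. N. Katehakis. Asymptotically optimal multi-armed bandit policies under a cost constraint. arXiv:1509.02857.
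5. S. Cayci, A. Eryilmaz, R. Srikant. Budget-constrained bandits over general cost and reward distributions. AISTATS, 2020.
6. T. M. Cover. Universal portfolios. Mathematical Finance, 1991.
7. E. C. Elumar, C. Tekin, O. Yağan. Bandits with anytime knapsacks. arXiv:2501.18560.
8. A. Flajolet, P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.
9. V. Gupta. Greedy algorithm for multiway matching with bounded regret. Operations Research, 2024.
10. J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
11. R. Kumar, R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. NeurIPS, 2022.
12. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
13. X. Li, C. Sun, Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. ICML, 2021.
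14. M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. IEEE JSAC, 2006.
15. K. A. Sankararaman, A. Slivkins. Bandits with knapsacks beyond the worst case. NeurIPS, 2021.

## Appendix

We repeatedly use $\eta_n\to0$ and $e^{1/\eta_n}=n^{o(1)}$. For $n\ge n_0$ and $b\in[\eta_n,1/\eta_n]^d$, every $w\in S_n(b)$ satisfies
$$\|w\|\le1/\eta_n+d\eta_n^2\le2/\eta_n,\qquad|w\cdot b|\le\max\{1,d\eta_n\}=1.\tag{6}$$

### A.1 Proof of Lemma 4.1

Since $\sum_tx_{i(t)}=-L_T-M_T$,
$$\mathcal R_T(\lambda)=\sum_{t\le T}\big(r^*-\mu_{i(t)}+\lambda\cdot x_{i(t)}\big)+\lambda\cdot L_T.$$
Every term is nonnegative, and $\mathbb EM_T=0$. This proves the first claim and (4).

Let $w\ne0$ have $w_j\ge0$ outside $J$. For small $s>0$, we have $\lambda^*+sw\ge0$ and
$$D(\lambda^*+sw)=r^*-s\min_{i\in\mathcal A^*}w\cdot x_i.$$
Uniqueness makes this minimum negative. Compactness of the set of such $w$ with $\|w\|=1$ gives $\kappa$. The bound on $H$ is Hoeffding's lemma, since $w\cdot X$ lies in an interval of length $\|w\|$. ∎

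### A.2 Proof of Lemma 4.2

Fix $i$. Let $\mathcal E$ be the set of restrictions of affine functions to $\operatorname{supp}P_i$ that are nonnegative there and have mean one. This set is closed and convex, has dimension at most $d+1$, and is bounded in $L^1(P_i)$. It is therefore compact. Integrating against its uniform probability measure gives a nonnegative martingale with mean one,
$$W_m=\int_{\mathcal E}\prod_{k\le m}\psi(Z_{ik})\,d\psi.$$

For $\varphi\in\mathcal E$, the subset $\frac m{m+1}\varphi+\frac1{m+1}\mathcal E$ has measure at least $(m+1)^{-d-1}$. Hence
$$W_m\ge e^{-1}(m+1)^{-d-1}\prod_{k\le m}\varphi(Z_{ik}).$$
Each $\varphi$ in (G1) is dominated by $\varphi+1-\mathbb E_i\varphi\in\mathcal E$. By Ville's inequality, (G1) fails for some arm with probability at most $Ke^{1-f_n}$. If (G1) holds at $n$, it holds at every larger index.

For (G2), both $\Lambda_i$ and $\hat\Lambda_i$ are 1-Lipschitz. It suffices to have accuracy $\eta_n^3/2$ on an $(\eta_n^3/4)$-net of the ball, which can be taken with $n^{o(1)}$ points. On the ball, $e^{w\cdot X}\in[e^{-2/\eta_n},e^{2/\eta_n}]$. Hoeffding's inequality thus bounds the failure probability of (G2) by
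$$n^{o(1)}\sum_{m\ge\sqrt n}e^{-mn^{-1/4}},$$
which decays faster than every power of $n$.

It follows that
$$\Pr(\tau>n)\le Ke^{1-f_{\lceil n/2\rceil}}+O(n^{-3})=O(n^{-2}\ell_n^{-4}).$$
Since $\sigma=O(\tau^2\ell_\tau^2)$ and $\sum_nn\ell_n^2\Pr(\tau>n)<\infty$, the lemma follows. ∎

### A.3 Proof of Lemma 4.3

Fix $n\ge\tau$ and consider a block $m\in[n/2,n]$, so that $\mathcal G_m$ holds. The affine functions in (2) are nonnegative on the cube. By (G1),
$$\mu_i\ge\hat\nu-\eta_m+\hat\lambda\cdot\rho_i\quad\Longrightarrow\quad i\text{ is active}.\tag{7}$$

*Claim.* Suppose that in block $m$ every optimal arm is trusted or inactive. Then $\|\hat\lambda-\lambda^*\|+|\hat\nu-\nu^*|\le\eta_m^2$, and every non-null optimal arm is active.

To prove this, put $\varepsilon=(1+1/c_{\min})m^{-1/8}$ and $\hat r=\hat\nu+\hat\lambda\cdot c$. Because $\bot$ is trusted, $\|\hat\lambda\|\le1/c_{\min}$, just as for $\lambda^*$. Evaluating the empirical dual at $\lambda^*$ and using (G2) gives $\hat r\le r^*+\varepsilon$.

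Every optimal arm satisfies $\mu_i-\hat\lambda\cdot x_i\le\hat r+\varepsilon$. This follows from (G2) if it is trusted and from (7) if it is inactive. Applying (5) to $\hat\lambda-\lambda^*$,
$$r^*+\kappa\|\hat\lambda-\lambda^*\|\le\max_{i\in\mathcal A^*}(\mu_i-\hat\lambda\cdot x_i)\le\hat r+\varepsilon\le r^*+2\varepsilon.$$
So $\|\hat\lambda-\lambda^*\|+|\hat\nu-\nu^*|\le(1+4/\kappa)\varepsilon\le\eta_m^2$. Every non-null optimal arm now satisfies the premise of (7), which proves the claim.

At most $K\lceil\sqrt n\rceil<n/2$ blocks probe an arm that has fewer than $\sqrt n$ earlier probes. The least-probed active arm is always chosen. Hence, in some block $m\in[n/2,n]$, every active arm has at least $\sqrt n$ probes and is trusted.

The claim applies to that block. All non-null optimal arms are therefore active there and have at least $\sqrt n$ probes. They are thus trusted in block $n$, and the claim applies to block $n$ too.

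Finally, the estimated reduced cost of each trusted arm is within $2\eta_n^2$ of $g_i$. For large $n_0$, thresholding at $\eta_n$ gives $A_n=\mathcal A^*$ and $J_n=J$. ∎

### A.4 Proof of Lemma 4.4

Let $G=\nu^*+\lambda^*\cdot y-r$. For $a\ge0$ with $a(1-\nu^*)<1$, put $\phi(a)=\mathbb E_i\log(1+aG)$. We first show that $\sup\phi\ge\mathcal K_i$, which is one direction of the duality in [10].

If $\nu^*=1$, then $G\ge0$ has positive mean and $\sup\phi=\infty$. Otherwise, $\phi$ is concave with $\phi'(0)=g_i>0$. Let $a^*=\sup\{a:\phi'(a)>0\}$, and let $U$ be the point mass at $(r,y)=(1,0)$. For $a<a^*$,
$$Q_a=(1+aG)^{-1}P_i+a\phi'(a)\,U$$
is a probability measure, and
$$\mathrm{KL}(P_i\|Q_a)\le\phi(a),\qquad\mathbb E_{Q_a}G=\phi'(a)\big(1-a(1-\nu^*)\big)\to0\quad(a\uparrow a^*).$$
For fixed $\epsilon\in(0,1)$ and $a$ near $a^*$, the law $(1-\epsilon)Q_a+\epsilon U$ gives $G$ a negative mean. Thus $\mathcal K_i\le\sup\phi-\log(1-\epsilon)$. Let $\epsilon\downarrow0$.

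Now fix $0<q<\mathcal K_i$. Choose $a,\beta>0$ with
$$a(1-\nu^*+\beta)<1,\qquad\mathbb E_i\log(1+a(G-\beta))>q.$$
Let $V_m$ be the sum of the bounded variables $\log(1+a(G-\beta))$ over the first $m$ probes of $i$.

Consider a block $n'\ge\tau$ with $2\eta_{n'}\le\beta$. By Lemma 4.3, this $a$ is allowed in (2), and the left side of (2) is at least $V_{m_i}$. Each probe of $i$ increases $m_i$. So the number of probes in the first $n$ blocks is at most
$$\tau+O(1)+f_n/q+\#\{m:V_m\le qm+(d+1)\log(m+1)\}.$$
The last term has finite mean by Hoeffding's inequality. Take expectations and let $q\uparrow\mathcal K_i$. ∎

### A.5 Proof of Lemma 4.5

By (5), $\Gamma$ is finite. Fix $\epsilon>0$. Slightly increasing a near-minimizer in Definition 4.2 gives $b\in\mathbb R_+^J$, positive on $J$, with
$$\lambda^*\cdot b\le\Gamma+\epsilon/2,\qquad w\cdot b>1\quad\text{for all }w\in\mathcal W.$$
For $u>0$, let $b^u$ equal $b$ on $J$ and $1/u$ elsewhere. Consider the compact sets
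$$C_u=\{w:b^u\cdot w^+\le1,\ \ w_j\ge-u\mathbf 1\{j\in J\}\text{ for all }j\}.$$
As $u\downarrow0$, they decrease to $\{w\in\mathbb R_+^J:w\cdot b\le1\}$, which is disjoint from $\mathcal W$. The nested compact sets $C_u\cap\{\|w\|\ge4\kappa\}\cap\{H\ge0\}$ thus have empty intersection, so one of them is empty. Fix that $u$.

On $C_u\cap\{\|w\|\le4\kappa\}$, inequality (5) gives $H(w)\le-\kappa\|w\|/2$. Using compactness on the rest of $C_u$, there is $\gamma>0$ with $H(w)\le-\gamma\|w\|$ throughout $C_u$.

Let $n\ge\tau$ and $\eta=\eta_n$. By Lemma 4.3, (G2) and (6), the minimum in step 3 is within $\eta^3$ of $H(w)$. When $\|w\|\ge\eta^2$, this error is at most $\eta\|w\|$.

Round $b^u$ up to a point $b'$ of $\eta\mathbb Z^d$. Beyond a deterministic index, $b'$ is a grid point, $S_n(b')\subseteq C_u$, and $5\eta\le\gamma$. Then $b'$ passes, so $\hat\lambda\cdot b_n\le\hat\lambda\cdot b'$. Consequently
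$$\lambda^*\cdot b_n\le\lambda^*\cdot b'+\|\hat\lambda-\lambda^*\|/\eta\le\Gamma+\epsilon/2+\eta(\|\lambda^*\|+1).$$
This proves the second claim.

Choose $n_0$ beyond the index obtained for $\epsilon=1$, so that $b_n$ passes for all $n\ge\tau$. For $w\in S_n(b_n)$ with $\|w\|\ge\eta^2$, passing gives $H(w)\le-3\eta\|w\|$. For smaller $w$, the same bound follows from (5). ∎

### A.6 Proof of Lemma 4.6

Condition on $\mathcal Z$ throughout. The outcomes of control pulls are still fresh. Let $t$ lie in a block $n>\tau$, and write $\eta=\eta_n$. In both variants,
$$\eta^{-7}\le h(t)\le3\eta^{-8},\qquad|h(t)-h(t-1)|\le O(1/n)+\eta^8\le\eta^4.$$

**Changing the target.** We claim that
$$\Phi_t(L)\le\Phi_{t-1}(L)+2\eta^4\qquad\text{for all }L\ge0.\tag{8}$$
Let $\zeta=1/(n\eta^2)$. Then $\|b(t)-b(t-1)\|_\infty\le\zeta\eta$, so $b(t-1)\le(1+\zeta)b(t)$.

Let $w$ attain $\Phi_t(L)$ and put $w'=w^+/(1+\zeta)-w^-$. Since $J_{n-1}=J_n$ and $\eta_n$ decreases, $w'$ is admissible for $\Phi_{t-1}$. Its quadratic penalty there is no larger than that of $w$, and $-w'\cdot L\ge-w\cdot L$. By (6),
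$$\Phi_t(L)-\Phi_{t-1}(L)\le h(t)\,w\cdot b(t)-h(t-1)\,w'\cdot b(t-1)\le\eta^4+3\eta^{-8}(2\zeta+2\zeta\eta^{-2})\le2\eta^4.$$

**One round.** The objective in (3) is strongly concave with modulus $\eta^{-4}$, and $L_t=L_{t-1}-X_t$. Therefore
$$\Phi_t(L_t)\le\Phi_t(L_{t-1})+w_t\cdot X_t+d\eta^4/2.\tag{9}$$
By (6), (8) and (9), the potential rises by at most $3/\eta$ in any round. After the first $k_0$ rounds of the block no probe occurs, and there are three cases.

*Case 1: a forced skip.* Some $j$ has $L_{t-1,j}<1$. If $b(t)\cdot w_t^+<1$, then coordinate $j$ can be increased within $S_n(b(t))$. Optimality of $w_t$ would give
$$w_{t,j}\ge\eta^4\big(h(t)b_j(t)-1\big)\ge\eta^{-2}-\eta^4,$$
contradicting (6). Hence $b(t)\cdot w_t^+=1$ and $\|w_t^+\|\ge\eta$. Since $X_t=-c$,
$$w_t\cdot X_t\le-c_{\min}\eta+d\eta^2\le-\eta^3.$$

*Case 2: control with $\|w_t\|\ge\eta^2$.* The vector $b(t)$ is a convex combination of $b_{n-1}$ and $b_n$. So $w_t$ belongs to $S_{n-1}(b_{n-1})$ or to $S_n(b_n)$. Lemma 4.5 gives $H(w_t)\le-3\eta^3$. By Lemma 4.3 and (G2),
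$$\Lambda_{i(t)}(w_t)\le H(w_t)+2\eta^3\le-\eta^3.$$

*Case 3: control with $\|w_t\|<\eta^2$.* The vector $sw_t$ is admissible for all $s$ near one. Differentiating the objective at $s=1$ gives $\Phi_t(L_{t-1})=\|w_t\|_2^2/(2\eta^4)\le1/2$. Then (9) gives $\Phi_t(L_t)\le1$.

Put $\xi_t=\mathbb E[e^{\Phi_t(L_t)}\mid\mathcal Z]$. Combining the three cases with (8) and (9), every round after the first $k_0$ satisfies
$$\xi_t\le e^{-\eta^3/2}\xi_{t-1}+e.$$

**Iteration.** At the $k$th round of block $n$, we obtain
$$\xi_t\le\exp\big(3k_0/\eta-(k-k_0)^+\eta^3/2\big)\,\xi_{t_{n-1}}+11\eta^{-3}.\tag{10}$$
At the end of the block, the exponential factor is at most $e^{-n\eta^3/3}\le1/2$.

No coordinate of the slack exceeds the elapsed time, so the potential at round $t_\tau$ is at most $f_\tau+d\eta_\tau^2t_\tau\le\tau^2$. Iterating over blocks,
$$\xi_{t_n}\le\exp\big(\tau^2-(n^2-\tau^2)\eta_n^3/6\big)+22\eta_n^{-3}.$$
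For $n\ge\bar\tau$ we have $n^2\eta_n^3\ge7\tau^2$, so the first term is at most one. Using (10) again gives $\xi_t\le e^{\eta^{-2}}$ for every $t>\sigma$.

**The two bounds.** If $L_{t,j}<1$, the choice $w=e_j/b_j(t)$ in (3) gives
$$\Phi_t(L_t)\ge h(t)-\eta^{-1}-\eta^{-6}/2.$$
Markov's inequality proves the probability bound. For $j\in J$, the choice $w=-\eta^2e_j$ gives
$$\Phi_t(L_t)\ge\eta^2\big(L_{t,j}-h(t)b_j(t)\big)-1/2.$$
Jensen's inequality gives $\mathbb E[\Phi_t(L_t)\mid\mathcal Z]\le\eta^{-2}$, which proves the expectation bound. ∎

### A.7 Proof of Theorem 4.9

**Part (a).** We use the change of measure of Lai and Robbins [12]. Fix $i\in[K]$ with $g_i>0$ and $\mathcal K_i<\infty$. Take $Q$ admissible in Definition 4.1, with finite divergence, mean reward $\mu'$ and mean excess cost $x'$. Replace $P_i$ by $Q$, and mark quantities of the new instance with primes.

Let $D_{-i}$ be the dual function without arm $i$. By (5), its unique minimizer is $\lambda^*$, with value $r^*$. The new dual function is
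$$D'(\lambda)=\max\{D_{-i}(\lambda),\ \mu'-\lambda\cdot x'\}.$$
It exceeds $r^*$ everywhere, so its minimum $r'$ satisfies $\Delta:=r'-r^*>0$.

*The alternative can be taken to satisfy Assumption 1.* Consider the polytope $C=\{\lambda\ge0:D_{-i}(\lambda)\le r'\}$. On $C$ we have $\mu'-\lambda\cdot x'\ge r'$, since otherwise a small move toward $\lambda^*$ would make $D'<r'$. The minimizers of $D'$ therefore form the face of $C$ that maximizes $\lambda\cdot x'$.

The constraint normals of $C$ do not depend on $Q$, so its edge directions lie in a fixed finite set. If $x'$ is orthogonal to none of them, the face is a single point. We can arrange this by mixing $Q$ with a point mass at a generic location, using an arbitrarily small weight $s$. This preserves admissibility and raises the divergence by at most $-\log(1-s)$. For $d=1$, the requirement is just $x'\ne0$.

*Arm $i$ is pulled often under the alternative.* Every other arm has $\mu_k-\lambda^*\cdot x_k\le r^*$, and $\mu'-\lambda^*\cdot x'\le1+r^*$. Hence
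$$\sum_{t\le T}\mu'_{i(t)}\le Tr^*+N_i(T)-\lambda^*\cdot(L_T+M_T').$$
Let $\lambda'$ minimize $D'$. Feasibility gives
$$\mathcal R'_T(\lambda')\ge T\Delta-N_i(T)+(\lambda^*-\lambda')\cdot M'_T.$$
Put $E=\{N_i(T)\le T\Delta/3\}$. By Lemma 4.1 and the inequalities of Markov and Azuma,
$$\Pr{}'(E)\le\frac{3R'_T}{T\Delta}+e^{-\Omega(T)}\le T^{-1+o(1)}.$$
In the original instance, (4) and efficiency give $\Pr(E)\to1$. The chain rule and data processing now yield
$$\mathbb EN_i(T)\,\mathrm{KL}(P_i\|Q)\ge\Pr(E)\log\frac1{\Pr'(E)}-\log2\ge(1-o(1))\log T.$$
Optimize over $Q$, multiply by $g_i$, and sum over $i$.

**Part (b).** We may assume $\Gamma>0$. Fix $0<\epsilon<\min\{1,\Gamma\}$ and $w\in\mathcal W$, and write $\mathcal Q=\mathcal Q(w)$. We first prove
$$\sum_{t\le T}\Pr\big(w\cdot L_t\le(1-\epsilon)\log T\big)=o(T).\tag{11}$$

For $i\in\mathcal A^*\setminus\mathcal Q$, the function $s\mapsto\mathbb E_ie^{sw\cdot X}$ is strictly convex. It equals one at $s=0$ and is at least one at $s=1$. So there is $\gamma>0$ such that its value at $1+\epsilon$ is at least $1+\gamma$ for all these arms.

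Let $Y_t=e^{-(1+\epsilon)w\cdot L_t}$. Feasibility gives $0<Y_t\le1=Y_0$. Given the past and $i(t)$, the mean of $Y_t-Y_{t-1}$ is at least
$$\gamma Y_{t-1}\mathbf 1\{i(t)\notin\mathcal Q\}-(1+\gamma)\mathbf 1\{i(t)\notin\mathcal A^*\}.$$
Summing up to $2T$ and using (4),
$$\sum_{t\le2T}\mathbb E\big[Y_{t-1}\mathbf 1\{i(t)\notin\mathcal Q\}\big]=O(R_{2T})\le T^{o(1)}.$$
Call a round $s\le2T$ *exposed* if $i(s)\notin\mathcal Q$ and $w\cdot L_{s-1}\le(1-\epsilon)\log T$. In such a round, $Y_{s-1}\ge T^{-(1-\epsilon^2)}$. The expected number of exposed rounds is therefore at most $T^{1-\epsilon^2+o(1)}$.

Let $m=\lceil T^{\epsilon^2/2}\rceil$. Pulls from $\mathcal Q$ leave $w\cdot L$ unchanged. Thus, if $w\cdot L_t\le(1-\epsilon)\log T$, either one of the next $m$ rounds is exposed, or all of them use $\mathcal Q$. The first possibility contributes at most $mT^{1-\epsilon^2+o(1)}=o(T)$ to (11).

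For the second, Assumption 2 and separation give a vector $v$ supported on $J$ with $v\cdot x_i\ge1$ for all $i\in\mathcal Q$. If all $m$ rounds use $\mathcal Q$, then
$$m\le|v\cdot L_t|+|v\cdot L_{t+m}|+|v\cdot(M_{t+m}-M_t)|.$$
Because the policy is horizon-free, (4) gives $\mathbb E|v\cdot L_s|=O(R_s)\le T^{o(1)}$ uniformly over $s\le2T$. The martingale term has mean $O(\sqrt m)$. By Markov's inequality, this possibility has probability $o(1)$ uniformly over $t\le T$. This proves (11).

The compact set $\{b\in\mathbb R_+^J:\lambda^*\cdot b\le\Gamma-\epsilon\}$ is covered by the open sets $\{b:w\cdot b<1\}$ with $w\in\mathcal W$. Choose a finite subcover, indexed by $\mathcal W_0$, and put
$$p_t=\Pr\big(w\cdot L_t\le(1-\epsilon)\log t\text{ for some }w\in\mathcal W_0\big).$$
By (11), the set $\{t:p_t>\epsilon\}$ has density zero. Outside the event defining $p_t$, the covering property gives $\lambda^*\cdot L_t\ge(1-\epsilon)(\Gamma-\epsilon)\log t$. Therefore, whenever $p_t\le\epsilon$,
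$$\lambda^*\cdot\mathbb EL_t\ge(1-\epsilon)^2(\Gamma-\epsilon)\log t.$$
Since $\epsilon$ is arbitrary, (b) follows. ∎

### A.8 Proof of Proposition 4.10

Let $\lambda\ne\lambda'$ minimize $D$. One of them is nonzero, so $r^*>0$. Put $V=(\lambda-\lambda')\cdot M_T$. By Lemma 4.1, $V=\mathcal R_T(\lambda')-\mathcal R_T(\lambda)$, and hence $\mathbb E|V|\le2R_T$.

If $R_T>Tr^*/2$, there is nothing to prove. Otherwise, non-null arms are pulled at least $Tr^*/2$ times in expectation, and nonsingularity gives $\mathbb EV^2=\Omega(T)$. Azuma's inequality gives $\mathbb EV^4=O(T^2)$. By Hölder's inequality,
$$2R_T\ge\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}=\Omega(\sqrt T).\qquad∎$$
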